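# Predicting Grades With One Syllabus: Personalized Timing Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** An early warning system can be personalized in two ways. It can choose for each student when to predict, and it can choose which assessment each student takes next. A classroom allows only the first. We prove that for predicting whether a student will do well or poorly, the second is worth at most a constant factor. For every fully adaptive examiner there is one order of assessments, common to all students, and a threshold rule on the running score that has no more errors of either kind and takes at most $C$ times as long on average. The constant $C$ is absolute. The result holds at every accuracy level, for assessments of any durations that can each be taken only once. It covers independent scores with arbitrary finite distributions, and the Rasch and two-parameter logistic models with arbitrary ability distributions. It also yields a Wald–Wolfowitz type theorem for heterogeneous experiments that cannot be repeated. Without personalized timing, or for general monotone ability models, the gap can grow linearly in the number of assessments.

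## I. Introduction

A warning that a student is heading for a poor grade is useful only while there is time to act. Meier, Xu, Atan and van der Schaar [1] observed that the right moment for this warning differs between students, and built a predictor that chooses it individually. Their data also showed that early in-class assessments allow earlier predictions, and they recommended designing courses accordingly.

This raises the question of how good the best design can be. In their system the time of the prediction is personal, but everybody takes the same assessments in the same order. An online system, or an oral examiner, could pick each assessment after seeing the student's previous scores. If that were far more efficient, no classroom schedule could come close to the earliest possible warning. We show that a common order stays within a constant factor, with no loss of accuracy.

There are three obstacles. First, assessments cannot be repeated, so lost accuracy cannot be recovered by repetition. Second, accuracy must be preserved exactly. At the 76% accuracy reported in [1], a guarantee that doubled the error rate would be nearly empty. Third, scores are correlated through the student's ability, so the most informative assessment differs between students.

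We make four contributions.

1. We prove that a common order with personalized timing matches both error probabilities of any adaptive examiner, within an absolute constant factor in mean time (Theorem 1).
2. We deduce corresponding statements for two simple hypotheses and for several letter grades (Corollaries 1 and 2).
3. We show that the order and the thresholds can be learned from past students without estimating the model (Corollary 3).
4. We show that neither personalized timing nor the assumption on the scores can be dropped (Theorem 2).

The result is structural. The constant produced by our proof exceeds $10^{50}$, and our construction is not a polynomial-time algorithm.

Section II reviews earlier work. Section III gives the model, the construction and the main results. Section IV contains the counterexamples, and Section V concludes. The main proof is in the Appendix.

## II. Related Work

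Psychometricians have long compared adaptive and fixed tests for pass/fail decisions [5]. Simulations suggest that choosing items for the cut score, which is not adaptive, competes well with choosing them for the current ability estimate [6]. Theorem 1 gives a worst-case counterpart to this observation, although our order is a different one.

The closest theorems concern stochastic score classification [7], where the class of a weighted sum of independent scores must be determined with certainty. For one cutoff, a fixed order within a constant factor of the adaptive optimum follows from Jiang, Li, Liu and Singla [8]. Ghuge, Gupta and Nagarajan [9] obtain one efficiently for any number of cutoffs. For $k$-of-$n$ functions the factor is exactly 2 [10], so our constant is at least 2.

These arguments use the fact that certainty is a covering condition: enough points must have been won or lost. Once errors are allowed, confidence can fall as well as rise, and it depends on the distribution of all unseen scores. Blanc, Lange and Tan [11] allow errors for independent uniform bits. Their strategy is adaptive, and its guarantee for threshold functions grows with the number of variables.

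In active hypothesis testing [12], experiments may be repeated indefinitely. Naghshvar and Javidi [13] separate the gain from sequential stopping and the gain from adaptive selection, for finitely many hypotheses as the error tends to zero. See [14] for recent work on the binary case and [15] for approximation guarantees that depend on the instance.

To our knowledge, no bound independent of the number of assessments was known for non-repeatable assessments at a prescribed positive error probability, even with independent scores.

**Table I. Guarantees for a common order**

| | [1] | [8], [9] | [13] | This paper |
|---|---|---|---|---|
| Scores | Course data | Independent | Finitely many types | Any ability distribution |
| Repeatable tests | No | No | Yes | No |
| Error level | Positive | Zero | Tending to zero | Any, preserved exactly |
| Gap to adaptive selection | Not studied | Constant | Asymptotic formula | Constant |

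Our proof borrows the choice of a critical truncation scale from [8], [9], the use of a random path of an adaptive strategy from [16], and a classical monotonicity argument for sequential tests [17]. The new parts are an accounting against the optimal adaptive value, and a way to pass rare but valuable outcomes from one student to another across a deterministic barrier.

## III. Formalism, Algorithm and Analysis

### A. Definitions and System Description

A course has assessments $i\in[K]=\{1,\dots,K\}$ with durations $c_i>0$. The weighted score $X_i$ takes finitely many real values. For $S\subseteq[K]$ write $c(S)=\sum_{i\in S}c_i$ and $X_S=\sum_{i\in S}X_i$. The overall score is $Z=X_{[K]}$. The assessments may be given in any order, and the order does not affect the scores.

Each student has an unobserved ability $\theta\in\mathbb R$ with an arbitrary distribution $\pi$. Given $\theta$, the scores are independent and

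$$P(X_i=x\mid\theta)=q_i(x)e^{\theta x}/\varphi_i(\theta),\tag{1}$$

where $q_i>0$ is arbitrary and $\varphi_i$ normalizes. Thus the weighted total is a sufficient statistic for ability.

Scores in $\{0,1\}$ give the Rasch model [2]. Scores in $\{0,w_i\}$ give the two-parameter logistic model with discriminations $w_i$ [3]. Scores with more values allow partial credit. A constant $\theta$ gives arbitrary independent scores.

The outcome $Y\in\{0,1\}$ indicates whether the student does well. We assume

$$P(Y=1\mid\theta,X_1,\dots,X_K)=g(\theta,Z),\tag{2}$$

with $g$ nondecreasing in both arguments. Examples are $Y=\mathbf 1\{Z\ge z_{th}\}$ and $Y=\mathbf 1\{\theta\ge\theta_0\}$. Another is $Y=\mathbf 1\{Z+F\ge z_{th}\}$, where $F$ is the score on a final exam that cannot be moved. Here $F$ need only be stochastically nondecreasing in $\theta$ and independent of the other scores given $\theta$.

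### B. Problem Formulation

An *examiner* gives assessments one at a time and eventually *releases* the student, which means issuing a verdict $+$ (does well) or $-$ (does poorly). All its choices may depend on the scores seen and on independent randomness. Its performance consists of the mean total duration $t$ of the assessments given before release, and the error probabilities

$$e_+=P(\text{verdict }+,\ Y=0),\qquad e_-=P(\text{verdict }-,\ Y=1).$$

A *syllabus* is a fixed order of the assessments. A *threshold rule* on a syllabus has two thresholds, possibly infinite, for each $k=0,\dots,K$. After $k$ assessments it says $+$ if the running total is at least the upper threshold. Otherwise it says $-$ if the total is at most the lower threshold, and otherwise it waits. It must decide by step $K$.

A *randomized threshold rule* draws, for each student, one of finitely many threshold rules on the same syllabus. Our goal is to match an arbitrary examiner with such a rule.

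### C. Syllabus Design Algorithm

Suppose the set $S$ has been taken and $X_S=y$. However $S$ was selected, the posterior of $\theta$ is proportional to

$$e^{\theta y}\prod_{i\in S}\varphi_i(\theta)^{-1}\,\pi(d\theta).\tag{3}$$

So the *state* $(S,y)$ determines the conditional law of everything unseen.

Fix prices $\alpha_+,\alpha_->0$ for the two errors. The expected losses of the two verdicts are

$$r_+(S,y)=\alpha_+P(Y=0\mid S,y),\qquad r_-(S,y)=\alpha_-P(Y=1\mid S,y).$$

The least expected sum of loss and further time over all examiners satisfies

$$V(S,y)=\min\Big\{r_+(S,y),\ r_-(S,y),\ \min_{i\notin S}\big(c_i+E\,V(S\cup\{i\},y+X_i)\big)\Big\},\tag{4}$$

where the expectation is conditional on the state. Let $u_\pm=r_\pm-V\ge0$ be the regret of giving that verdict now. Fix a deterministic optimal examiner.

A *cohort at $S$* is a probability distribution of the scores $(X_i)_{i\in S}$, with everything unseen drawn from its conditional law. The unreleased students under a syllabus form a cohort.

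For a student drawn from a cohort, let $J$ be the set of further assessments that the optimal examiner would give, and let $T=c(J)$. For $D$ disjoint from $S$, write $V[D]=V(S\cup D,X_{S\cup D})$, and likewise $r_\pm[D]$ and $u_\pm[D]$. The *gain* of a fixed set $D$ is

$$\Gamma(D)=E\big(V[\emptyset]-V[D]\big).$$

It is what the optimal examiner would save if $D$ were free.

A *block* is a finite sequence of fixed disjoint sets, given in turn to all unreleased students, with possibly randomized releases after each set. Let $H$ be the part of the block that a student takes. Put $W=r_v[H]$ if the student is released with verdict $v$, and $W=V[H]$ otherwise. The block has *duration* $E\,c(H)$ and *credit* $E(V[\emptyset]-W)$. When blocks are concatenated, their durations and credits add, weighted by the fractions of students entering them.

We seek blocks whose credit is a fixed fraction of their duration. They are built from two steps, which use absolute constants $p,f>0$ defined in the Appendix.

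- **Release step (Lemma 5).** If $P(T\le B)>p$, a set of duration $O(B)$ allows a fraction $f$ of the cohort to be released with nonnegative credit.
- **Gain step (Lemma 6).** Suppose $P(T\le B)\le p$, and a block with union $D$ and nonnegative credit releases at least a fifth of the cohort. Then some $D'\supseteq D$ has gain $\Omega(B+c(D'\setminus D))$.

Algorithm 1 runs before the course and operates on distributions. Its output is therefore one syllabus for everybody.

**Algorithm 1: Syllabus design**

1. Release all students with $T=0$, using the optimal verdict. If none remain, append the unused assessments and stop.
2. Set $B=\frac12\min_i c_i$.
3. Begin a *phase*. Tentatively apply release steps with budget $2B$, for as long as the current cohort has $P(T\le 2B)>p$ and less than a fifth of the phase's initial cohort has been released.
4. If less than a fifth was released, keep these steps, double $B$, and go to 3.
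5. Otherwise undo the phase, append the set $D'$ that the gain step derives from it, and go to 1.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every course satisfying (1) and (2), and every examiner with performance $(t,e_+,e_-)$, there are a syllabus and a randomized threshold rule on it whose performance satisfies*

$$t'\le Ct,\qquad e_+'\le e_+,\qquad e_-'\le e_-.$$

The proof is in the Appendix.

Since both errors are preserved, accuracy, precision and recall are all at least those of the examiner. The constant does not depend on $K$, the durations, the score distributions, $\pi$ or the accuracy. The syllabus may depend on all of these.

### D. Two Hypotheses and Several Letter Grades

With two types of students, no assumption on the form of the score distributions is needed. For identical repeatable experiments, the sequential probability ratio test minimizes both mean durations at given error probabilities [4]. The following is a counterpart for distinct experiments.

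**Corollary 1.** *Consider two simple hypotheses and $K$ experiments that are independent under each. Experiment $i$ has duration $c_i>0$, can be run once, and has laws $P_{i,0},P_{i,1}$ with a common finite support. For every adaptive test there are a fixed order and a randomized threshold rule on the likelihood ratio such that, under each hypothesis, the error probability is no larger and the mean duration is at most $2C$ times as large.*

*Proof.* Let $X_i$ be the log-likelihood ratio of experiment $i$, and let $Y=\theta\in\{0,1\}$. Then (1) and (2) hold. Given $X_i$, the raw outcome does not depend on $\theta$, so an examiner can simulate it.

The mean durations $t_0,t_1$ of the given test are either both zero, which is trivial, or both positive. Choose the prior so that $\pi_0t_0=\pi_1t_1$. Theorem 1 preserves both errors and gives $\pi_jt_j'\le C(\pi_0t_0+\pi_1t_1)=2C\pi_jt_j$. ∎

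**Corollary 2.** *Let the letter grade be $G\in\{0,\dots,L\}$, where each $Y_l=\mathbf 1\{G\ge l\}$ satisfies (2). For every examiner that predicts $G$, some syllabus with personalized timing has no larger mean absolute error and at most $CL^2$ times the mean time.*

*Proof.* Any $L$ orders can be merged with a slowdown of at most $L$. Let $d_i$ be the earliest completion time of $i$ in any of the orders, and sort by $d_i$. The assessments with $d_i\le s$ have total duration at most $Ls$.

A prediction $\hat G$ satisfies $|\hat G-G|=\sum_l|\mathbf 1\{\hat G\ge l\}-Y_l|$. Apply Theorem 1 to each term and merge the $L$ orders. When all $L$ rules have decided, report the number of $+$ verdicts. The absolute error is at most the number of wrong verdicts. The time is at most $L$ times the sum of the $L$ individual times. ∎

### E. Learning From Past Years

Suppose the weighted scores and outcomes of $n$ independent past students are available, while $q_i$, $\pi$ and $g$ are unknown.

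**Corollary 3.** *Fix a time budget $t$ and $\delta\in(0,1)$. For a suitable $\varepsilon=O\big(\sqrt{(K\log(2Kn)+\log(1/\delta))/n}\big)$, choose the syllabus and randomized threshold rule with the least empirical error, subject to an empirical mean time of at most $Ct+\varepsilon c([K])$. With probability at least $1-\delta$, its mean time is at most $Ct+2\varepsilon c([K])$, and its error probability exceeds that of any examiner with mean time at most $t$ by at most $2\varepsilon$.*

*Proof.* If a class of $[0,1]$-valued functions has at most $\Pi$ value vectors on any $n$ points, then with probability $1-\delta$ all empirical means are within $O(\sqrt{\log(2\Pi/\delta)/n})$ of their expectations [19, Ch. 26].

For threshold rules on all syllabi, the error indicators and the times divided by $c([K])$ each have $\Pi\le K!\,(n+1)^{2K+2}$. The deviation bound extends to mixtures by linearity. The rule of Theorem 1 is therefore feasible, and comparison with it gives the claim. ∎

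## IV. Counterexamples

**Theorem 2.** *Let $K\ge4$.*

*(a) There is a course with independent scores and unit durations in which an examiner always finishes by time 2, while a syllabus that predicts for all students at the same time needs time $K$ to match its error probability.*

*(b) Replace (1) by the weaker assumption that the scores are independent given $\theta$ and stochastically nondecreasing in $\theta$. Then the factor in Theorem 1 must be at least $K/3$, even for $Y=\mathbf 1\{Z\ge z_{th}\}$.*

### A. Common Prediction Time

*Proof of (a).* Let $m=K-1$ and let $\eta>0$ be small. The score $X_0$ equals $2^s-1$ with probability proportional to $\eta^{m-s}$, for $s=1,\dots,m$. For $j=1,\dots,m$, the score $X_j$ equals $-2^j$ with probability $\eta^j$ and is otherwise zero. Let $Y=\mathbf 1\{Z\ge0\}$. Then $Y=0$ exactly when $X_j\ne0$ for some $j\ge s$.

The examiner reads $X_0$ and then $X_s$, and says $-$ exactly when $X_s\neq0$. It errs only if $X_j\ne0$ for some $j>s$. For fixed $m$ this has probability $O(\eta^{m+1})$.

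A fixed set that omits some $j\ge1$ cannot distinguish two outcomes with $s=j$: the one in which $X_1,\dots,X_m$ all vanish, and the one in which only $X_j$ does not. A set that omits $X_0$ cannot distinguish $s=1$ from $s=m$ when $X_1$ alone among $X_1,\dots,X_m$ is nonzero.

In each case the two outcomes have different $Y$, and both have probability $\Omega(\eta^m)$. For small $\eta$, all $K$ assessments are therefore needed. ∎

### B. General Monotone Ability Models

*Proof of (b).* Let $m=K-2$. Let $\theta$ be uniform on $\{2,\dots,2m+1\}$, and let $U$ be independent of $\theta$ and uniform on $[m]$. Two assessments of duration $\eta$ have scores $2(m-U)$ and $\lfloor\theta/2\rfloor$. The others have duration 1 and scores $X_j=\mathbf 1\{\theta\ge2j+1\}$, for $j\in[m]$. Then $Z=\theta-1+2m-2U$. Put $Y=\mathbf 1\{Z\ge2m\}=\mathbf 1\{\theta\ge2U+1\}$.

The two short assessments determine $Y$ unless $\lfloor\theta/2\rfloor=U$, in which case $X_U$ determines it. So an examiner has zero error and mean time $2\eta+1/m$.

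The event $\lfloor\theta/2\rfloor=U=j$ has probability $1/m^2$. On it, only $X_j$ separates the two values of $Y$. An error-free rule on any syllabus therefore has mean time at least $(1+\dots+m)/m^2$. As $\eta\to0$, the ratio of this bound to the examiner's time tends to $(K-1)/2>K/3$. ∎

## V. Conclusion

When the weighted total is sufficient for ability, a common syllabus with individual prediction times is as accurate as fully adaptive examination and slower by at most a constant factor. This supports the architecture proposed in [1]. Theorem 2 shows that the individual timing is essential to the guarantee.

We have not determined the best constant, or whether such a syllabus can be computed in polynomial time. Prerequisites among assessments, and scores that depend on their order, are also outside our model.

## Appendix

We first collect conventions and one known inequality, then prove seven lemmas and the theorem.

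A *probe* is a deterministic procedure that gives further assessments one at a time. Its choices, including when to halt, depend only on the scores seen. We write $I_k$ for the set of its first $k$ assessments and $I$ for its final set. Sets given to a cohort at $S$ are disjoint from $S$. The notation $E(\xi;\mathcal A)$ means $E(\xi\mathbf 1_{\mathcal A})$.

The map $(X,\theta,Y)\mapsto(-X,-\theta,1-Y)$ preserves the model and exchanges the verdicts. We refer to this as *symmetry*.

**Fact 1 (Esseen [18]).** *There is an absolute constant $A\ge1$ such that, for independent $\xi_i$ with independent copies $\xi_i'$, every $\sigma>0$ and every $x$,*

$$P\Big(x\le\sum_i\xi_i\le x+\sigma\Big)\le A\Big(\sum_iE\min\{1,(\xi_i-\xi_i')^2/\sigma^2\}\Big)^{-1/2}.$$

For $0<\beta\le1/2$ set

$$a(\beta)=\beta^3/256,\qquad R(\beta)=512A^2/\beta^2,\qquad M(\beta)=\lceil 8R(\beta)/\beta\rceil.$$

Our constants are

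$$p=\frac{a(1/2)}{80},\qquad f=a(p/4),\qquad \kappa=\frac{p}{5120\,(M(1/2)+2)},$$

$$\Lambda=2\lceil1/f\rceil\,(M(p/4)+1),\qquad C_0=30\Lambda/\kappa.$$

**Lemma 1 (Monotonicity).**

*(a) Given the state $(S,y)$, the ability and each unseen score are stochastically nondecreasing in $y$. The function $u_+(S,\cdot)$ is nonincreasing and $u_-(S,\cdot)$ is nondecreasing.*

*(b) Along any probe, $r_\pm$ are martingales, $V$ is a supermartingale, and $u_\pm$ are submartingales. Also, $V$ plus the elapsed time is a submartingale.*

*Proof.* The law (1) has monotone likelihood ratio in $\theta$, and the law (3) has monotone likelihood ratio in $y$. This gives the stochastic orderings. By (2), $r_+$ is then nonincreasing in $y$ and $r_-$ is nondecreasing.

The $r_\pm$ are conditional expectations, hence martingales. Subtracting (4) from $r_+$ gives

$$u_+(S,y)=\max\Big\{0,\ (r_+-r_-)(S,y),\ \max_{i\notin S}\big(E\,u_+(S\cup\{i\},y+X_i)-c_i\big)\Big\}.$$

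Downward induction on $|S|$ shows that $u_+$ is nonincreasing. The claim for $u_-$ is symmetric.

An examiner who has already seen $X_i$ can imitate one who has not, at no greater cost. So $V$ is a supermartingale and $u_\pm=r_\pm-V$ are submartingales. The last claim follows from (4). ∎

In particular, $\Gamma$ is nonnegative and increases with its argument. Since $r_\pm$ are martingales, a block whose sets have union $D$ satisfies

$$\text{credit}=\Gamma(D)-E\big(u_v[D];\ \text{released}\big),\tag{5}$$

where $v$ is the verdict given at release.

The *replay after $D$* is the following probe, started once $D$ has been taken. It runs the optimal examiner from the original state $(S,X_S)$, and looks up scores in $D$ instead of asking for them again. It therefore gives the set $J\setminus D$.

**Lemma 2 (Replay).** *Let $v$ be the optimal examiner's verdict. Let $I$ be the set given by any probe that follows the replay after $D$ but may halt earlier. Then*

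1. $E\,c(J\cap D)\le\Gamma(D)$,
2. $E\,u_v[D\cup J]\le\Gamma(D)$,
3. $E(u_+[D\cup I];I\ne\emptyset)\ge E\,c(I)-\Gamma(D)$.

*Proof.* By optimality and the martingale property of $r_\pm$,

$$E\,V[\emptyset]=E\,c(J\cap D)+E\big(c(J\setminus D)+r_v[D\cup J]\big).\tag{6}$$

Write $r_v=V+u_v$. Lemma 1(b) gives $E(c(J\setminus D)+V[D\cup J])\ge E\,V[D]$. Hence $\Gamma(D)\ge E\,c(J\cap D)+E\,u_v[D\cup J]$, which proves 1 and 2.

Lemma 1(b) also shows that the last expectation in (6) is at least $E(c(I)+V[D\cup I])$. Therefore

$$E\,c(I)-\Gamma(D)\le E\big(V[D]-V[D\cup I]\big)=E\big(u_+[D\cup I]-u_+[D]\big).$$

The last integrand vanishes when $I=\emptyset$ and is at most $u_+[D\cup I]$ otherwise. This proves 3. ∎

The next lemma spreads out a cohort so widely that short probes are unlikely to mix its upper and lower parts.

**Lemma 3 (Barrier).** *For every cohort at $S$, every $B>0$ and every $\beta\in(0,1/2]$, there are a set $N$ with $c(N)\le M(\beta)B$ and a real function $\rho$ on the subsets of $[K]\setminus(S\cup N)$ such that every probe started after $N$ satisfies*

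$$P\big(X_{S\cup N\cup I_k}\le\rho(I_k)\text{ for all }k\ge0\text{ with }c(I_k)\le B\big)\ge1-\beta,\tag{7}$$

$$P\big(X_{S\cup N\cup I_k}\ge\rho(I_k)\text{ for all }k\ge0\text{ with }c(I_k)\le B\big)\ge a(\beta).\tag{8}$$

*Proof.* Write $R=R(\beta)$ and $M=M(\beta)$. Call $x$ an upper quantile of $\xi$ if $P(\xi>x)\le\beta/4\le P(\xi\ge x)$. Let $\theta^*$ and $y^*$ be upper quantiles of $\theta$ and $X_S$ in the cohort.

Generate each unseen score $X_i$ by applying its quantile function at ability $\theta$ to an independent uniform variable. Let $X_i^*$ be the score that the same uniform variable gives at ability $\theta^*$. The $X_i^*$ are independent of each other, of $\theta$ and of the scores in $S$. Moreover, $X_i\le X_i^*$ if $\theta\le\theta^*$, and $X_i\ge X_i^*$ if $\theta\ge\theta^*$.

*Choice of $N$.* Let $b_i$ be a median of $X_i^*$. Define

$$s_i(\sigma)=E\min\{1,(X_i^*-b_i)^2/\sigma^2\}\quad(\sigma>0),\qquad s_i(0)=P(X_i^*\ne b_i).$$

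Let $\Phi(\sigma)$ be the maximum of $\sum_{i\in N}s_i(\sigma)$ over unions $N$ of $M$ disjoint, possibly empty, sets of duration at most $B$ each. The function $\Phi$ is continuous on $[0,\infty)$ and tends to zero. Take the least $\sigma$ with $\Phi(\sigma)\le R$, and a maximizing $N$. Then either $\sigma=0$ or $\Phi(\sigma)=R$.

Any set $H$ disjoint from $S\cup N$ with $c(H)\le B$ could replace the part of $N$ with the smallest sum. By maximality,

$$\sum_{i\in H}s_i(\sigma)\le R/M\le\beta/8.\tag{9}$$

*Short probes move little.* Let $\bar X_i$ be $X_i^*$ clipped to $[b_i-\sigma,b_i+\sigma]$, and let $\mu_i=E\bar X_i$. Then $P(\bar X_i\ne X_i^*)\le s_i(\sigma)$ and $\operatorname{Var}\bar X_i\le\sigma^2s_i(\sigma)$.

Halt the probe just before its duration would exceed $B$. Condition on $\theta$, the scores in $S$ and the uniform variables of $N$. Each assessment is chosen before its own uniform variable is revealed. By (9), the probability that the probe meets an $i$ with $\bar X_i\ne X_i^*$ is at most $\beta/8$.

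Likewise, $\sum_{i\in I_k}(\bar X_i-\mu_i)$ is a martingale whose final second moment is at most $\sigma^2\beta/8$. By Doob's inequality its absolute value exceeds $\sigma$ with probability at most $\beta/8$. For $\sigma=0$ it vanishes identically. So with conditional probability at least $1-\beta/4$,

$$\Big|\sum_{i\in I_k}(X_i^*-\mu_i)\Big|\le\sigma\quad\text{whenever }c(I_k)\le B.\tag{10}$$

*The set $N$ spreads the cohort.* Let $z^*$ be an upper quantile of $X_N^*=\sum_{i\in N}X_i^*$. We claim that

$$P(X_N^*\ge z^*+2\sigma)\ge\beta/8.\tag{11}$$

This is immediate if $\sigma=0$. Otherwise, note that a variable $\xi$ with median $b$ and an independent copy $\xi'$ satisfy $P(|\xi-\xi'|\ge x)\ge\frac12P(|\xi-b|\ge x)$. So the sum in Fact 1 for $(X_i^*)_{i\in N}$ is at least $R/2$. Hence

$$P(z^*\le X_N^*\le z^*+2\sigma)\le2A\sqrt{2/R}=\beta/8,$$

which gives (11).

*The barrier.* Put $\rho(H)=y^*+z^*+\sigma+\sum_{i\in H}\mu_i$. The event in (7) holds if $\theta\le\theta^*$, $X_S\le y^*$, $X_N^*\le z^*$ and (10) all hold. Each fails with probability at most $\beta/4$.

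The event in (8) holds if $\theta\ge\theta^*$, $X_S\ge y^*$, $X_N^*\ge z^*+2\sigma$ and (10) all hold. The first two events are positively correlated, because $P(\theta\ge\theta^*\mid X_S=y)$ is nondecreasing in $y$. The third is independent of them. So the probability is at least $(\beta/4)^2(\beta/8)(1-\beta/4)\ge a(\beta)$. ∎

The value of a probe may come entirely from very rare outcomes. The next lemma shows that an independent student below the barrier, who is simply given the same assessments, collects a fixed fraction of that value.

**Lemma 4 (Transfer).** *Draw a leader with scores $X$ and a follower with scores $X'$ independently from two cohorts at $S$. Suppose that a probe on the leader gives a further assessment after $I_k$ only if $c(I_k)\le B$ and $X_{S\cup I_k}\ge\rho(I_k)$. Suppose also that $P(X'_{S\cup H}\le\rho(H))\ge1/2$ for every fixed $H$ with $c(H)\le B$. Then*

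$$E\,u_+(S\cup I,X'_{S\cup I})\ge\tfrac1{64}\,E\big(u_+(S\cup I,X_{S\cup I});\ I\ne\emptyset\big).$$

*Proof.* Let the probe give $i_1,\dots,i_\nu$. Let $\mathcal F_k$ be the leader's history after $k$ steps. Define

$$h_k=P(\nu=k\mid\mathcal F_{k-1}),\qquad w_k=E\big(u_+(S\cup I_k,X_{S\cup I_k})\mathbf 1\{\nu=k\}\mid\mathcal F_{k-1}\big).$$

The expectation on the right of the claim equals $E\sum_{k=1}^{\nu}w_k$.

Call a step $k\le\nu$ *late* if $\sum_{j=k}^\nu h_j\le2$. The event $\{\nu\ge k\}$ lies in $\mathcal F_{k-1}$, and on it this sum has conditional mean 1. So step $k$ is late with conditional probability at least $1/2$. Since $w_k$ is $\mathcal F_{k-1}$-measurable,

$$E\sum_{k\text{ late}}w_k\ge\tfrac12E\sum_{k=1}^{\nu}w_k.\tag{12}$$

The late steps form a final segment, so $\sum_{k\text{ late}}h_k\le2$ always.

Now fix the leader's whole run, and give $i_1,\dots,i_\nu$ to the follower. Call step $k$ *eligible* if it is late and $X'_{S\cup I_{k-1}}\le\rho(I_{k-1})$. Before an eligible step, the follower's total is at most the leader's.

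By Lemma 1(a), at an eligible step we can draw a variable $\tilde X_k\ge X'_{i_k}$ whose law, given the follower's past, is the leader's predictive law of $X_{i_k}$ given $\mathcal F_{k-1}$. We draw it using only the follower's scores through step $k$ and fresh randomness.

*Mark* an eligible step if the probe would have halted on seeing the score $\tilde X_k$ after the leader's first $k-1$ steps, and an independent coin of bias $1/8$ lands heads. Given the past, this has probability $h_k/8$. So the probability of any mark is at most $1/4$. Each late step is therefore eligible with no earlier mark with probability at least $1/2-1/4=1/4$.

Let $U_k=u_+(S\cup I_k,X'_{S\cup I_k})$. At an eligible step, monotonicity gives

$$U_k\ge u_+(S\cup I_k,\,X_{S\cup I_{k-1}}+\tilde X_k).$$

Consequently, for every late $k$,

$$E(U_k;\text{ first mark at }k)\ge\tfrac14\cdot\tfrac18\,w_k.$$

The auxiliary variables reveal nothing further about unseen scores, so $U_k$ remains a nonnegative submartingale. Stopping it at the first mark gives $E\,U_\nu\ge\frac1{32}\sum_{k\text{ late}}w_k$. Average over the leader and apply (12). ∎

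**Lemma 5 (Release step).** *If a cohort has $P(T\le B)>p$, there is a block with one set $D$, where $c(D)\le(M(p/4)+1)B$, that releases exactly a fraction $f$ of the cohort and has nonnegative credit.*

*Proof.* By symmetry, assume that with probability at least $p/2$ the optimal examiner says $+$ and $T\le B$. Take $N$ and $\rho$ from Lemma 3 with $\beta=p/4$, and apply (7) to the replay after $N$. With probability at least $p/4$, the verdict is $+$, $c(J)\le B$ and $X_{S\cup N\cup J}\le\rho(J\setminus N)$.

By Lemma 2(2), some outcome in this event has $u_+[N\cup J]\le4\Gamma(N)/p$. Let $H$ be the value of $J\setminus N$ in that outcome, and let $y_0\le\rho(H)$ be the value of $X_{S\cup N\cup J}$. Put $D=N\cup H$.

Apply (8) to the probe that gives the fixed set $H$. At least a fraction $f$ of the cohort has $X_{S\cup D}\ge\rho(H)\ge y_0$. By monotonicity these students have $u_+[D]\le4\Gamma(N)/p$. Release a random part of them, of total probability $f$, with verdict $+$. Since $f\le p/4$, equation (5) gives a credit of at least $\Gamma(D)-\Gamma(N)\ge0$. ∎

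**Lemma 6 (Gain step).** *Let a cohort have $P(T\le B)\le p$. Suppose a block with union $D$ and nonnegative credit releases at least a fifth of it. Then some $D'\supseteq D$ satisfies*

$$\Gamma(D')\ge\frac{\kappa}{10}\big(B+c(D'\setminus D)\big).$$

*Proof.* If $\Gamma(D)\ge\kappa B/10$, take $D'=D$. Otherwise (5) and Markov's inequality show that $\min\{u_+[D],u_-[D]\}\le\kappa B$ with probability at least $1/5-1/10$. By symmetry, assume that

$$\mathcal E=\{u_+[D]\le\kappa B\}\quad\text{has}\quad P(\mathcal E)\ge1/20.$$

From here on nobody is released, and all gains refer to the original cohort.

Apply Lemma 3 with $\beta=1/2$ to the cohort at $S\cup D$ obtained by conditioning on $\mathcal E$. This gives $N$ and $\rho$. Put $D_1=D\cup N$ and $M=M(1/2)$. If $\Gamma(D_1)\ge pB/2$, take $D'=D_1$. This suffices because $p/2\ge\kappa(M+1)$.

Assume then that $\Gamma(D_1)<pB/2$. By Lemma 2(1), $P(c(J\cap D_1)>B/2)\le p$. Together with $P(T\le B)\le p$, this gives

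$$P\big(c(J\setminus D_1)>B/2\big)\ge1-2p.\tag{13}$$

Define a probe after $D_1$ as follows. Outside $\mathcal E$ it gives nothing. On $\mathcal E$ it follows the replay after $D_1$, but halts as soon as $c(I_k)>B/2$ or $X_{S\cup D_1\cup I_k}<\rho(I_k)$.

The event $\mathcal E$ and the event (8) for the full replay hold together with probability at least $a(1/2)/20=4p$. If the event in (13) also holds, then $c(I)>B/2$. Therefore

$$\ell:=E\,c(I)\ge 2p\cdot B/2=pB.$$

Lemma 2(3) now gives $E(u_+[D_1\cup I];I\ne\emptyset)\ge\ell/2$.

Apply Lemma 4 at $S\cup D_1$. The leader comes from the whole cohort, and the follower from the cohort conditioned on $\mathcal E$. The hypothesis on the follower holds by (7). Let $H$ be a random set distributed as $I$ and independent of the student. We obtain

$$E\big(u_+[D_1\cup H]\mid\mathcal E\big)\ge\ell/128.$$

For each fixed value of $H$, Lemma 1(b) gives

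$$\Gamma(D_1\cup H)\ge E\big(V[D]-V[D_1\cup H];\mathcal E\big)=E\big(u_+[D_1\cup H]-u_+[D];\mathcal E\big).$$

Average over $H$. Using $\kappa B\le\ell/256$ and $B\le\ell/p$,

$$E\,\Gamma(D_1\cup H)\ge\frac{\ell}{5120}=\frac{\kappa(M+2)\ell}{p}\ge\kappa\,E\big(B+c(N)+c(H)\big).$$

So $D'=D_1\cup H$ has the required property for some value of $H$. ∎

**Lemma 7 (Each block pays for itself).** *On a cohort with $T>0$ almost surely, steps 2 to 5 of Algorithm 1 produce a block whose credit is positive and at least $1/C_0$ times its duration.*

*Proof.* Every phase starts with $P(T\le B)\le p$. For the first phase this holds because $B<\min_ic_i$. For later phases it holds because a kept phase ends with $P(T\le2B)\le p$. This condition fails once $B\ge c([K])$, so some phase is undone.

A phase has at most $\lceil1/f\rceil$ release steps, since $(1-f)^{1/f}<4/5$. By Lemma 5, its sets have total duration at most $\Lambda B$, and its credit is nonnegative.

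Let $m$ be the fraction of the block's cohort that enters a phase. After a kept phase, $B$ doubles and $m$ retains at least $4/5$ of its value. So $Bm$ grows by a factor of at least $8/5$.

Now let $B$ and $m$ refer to the undone phase, and let $D$ be its union. The kept phases contribute a duration of at most $\Lambda Bm\sum_{j\ge1}(5/8)^j=\frac53\Lambda Bm$. With $D'$ from Lemma 6, the whole block has duration at most

$$\tfrac53\Lambda Bm+m\big(\Lambda B+c(D'\setminus D)\big)\le3\Lambda m\big(B+c(D'\setminus D)\big).$$

Its credit is at least $m\Gamma(D')\ge\frac{\kappa}{10}m\,(B+c(D'\setminus D))>0$. The ratio of duration to credit is at most $30\Lambda/\kappa=C_0$. ∎

**Proof of Theorem 1.**

*Step 1: fixed prices.* A block with positive credit contains at least one assessment. So Algorithm 1 releases everybody after at most $K$ blocks. The releases in its first step have zero credit and zero duration.

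Let $(t',e_+',e_-')$ be the performance of the output. The credits sum to $V(\emptyset,0)-\alpha_+e_+'-\alpha_-e_-'$, and the durations sum to $t'$. By Lemma 7, for every examiner with performance $(t,e_+,e_-)$,

$$\frac{t'}{C_0}+\alpha_+e_+'+\alpha_-e_-'\le V(\emptyset,0)\le t+\alpha_+e_++\alpha_-e_-.\tag{14}$$

*Step 2: both errors at once.* Let $Q\subset\mathbb R^3$ be the convex hull of the performances of the finitely many deterministic examiners that follow some syllabus. It contains the performance of every output of Algorithm 1.

Suppose that no point of $Q$ is coordinatewise at most $(C_0t,e_+,e_-)$. By strict separation, some linear function with nonnegative coefficients is larger everywhere on $Q$ than at this point. Since $Q$ is compact, we may perturb the coefficients to be positive, and scale them to $(1/C_0,\alpha_+,\alpha_-)$. This contradicts (14).

So such a point exists. By Carathéodory's theorem it is attained by a mixture of at most four examiners, each following its own syllabus.

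*Step 3: one syllabus.* Merge the four orders as in the proof of Corollary 2. Assign each student at random to one of the four examiners, and release the student once that examiner has the scores it needs. The errors are unchanged, and the mean time is at most $4C_0t$.

*Step 4: thresholds.* Let $Q'$ be the polytope of performances achievable on the merged syllabus. Every point of $Q'$ is coordinatewise at least some convex combination of vertices of $Q'+[0,\infty)^3$. Each such vertex is the unique minimizer of a linear function with positive coefficients.

That function is minimized by the recursion (4), for suitable prices, with $i$ restricted to the next assessment of the syllabus. The induction in Lemma 1(a) applies unchanged. At each step, saying $+$ is therefore optimal on an upper set of totals, and saying $-$ is optimal on a lower set. So each vertex is attained by a threshold rule.

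A mixture of these rules proves the theorem with $C=4C_0$. ∎
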